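# Replica symmetry breaking rules out small semidefinite bounds for random Boolean optimization with unit clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse random Boolean optimization problems built from any finite set of integer-valued constraints, together with an arbitrarily small positive density of unit clauses. Suppose that the optimum per variable converges to a limit strictly below the best replica-symmetric value. We prove that every semidefinite relaxation of subexponential size, with a feasible region independent of the instance, then overestimates the optimum by an extensive amount. Branch-and-bound with any choice of branching variables and sum-of-squares bounds of sublinear level needs exponentially many nodes. For random Max-2-SAT with unit clauses the criterion is sharp and gives an explicit transition line. On one side a linear program is asymptotically exact,. On the other no subexponential semidefinite relaxation is. The proof also covers vertex cover.

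---

A complete solver must find a good solution and prove that no better one exists. Weigt and Hartmann [1], following Cocco and Monasson [2], computed the typical running time of one backtracking algorithm for vertex cover on random graphs. They found an exponential peak at the coverability threshold. They expected the picture to survive for better algorithms, and named stronger bounds as a way to lower the peak. For that problem, leaf removal [3] and linear programming [4] stop being exact at the connectivity where replica symmetry breaks. This suggests a general law: once replica symmetry is broken, no bound removes the peak.

Rigorous lower bounds have come from other sources. Exponential resolution bounds are known for independent sets in sufficiently dense random graphs [5]. Linear-degree sum-of-squares bounds are known for constraints that support a pairwise independent distribution [6], which excludes nontrivial two-body constraints. For sparse random graphs, Kothari, Potechin and Xu [7] treat each constant degree when the connectivity is large. Size bounds for general semidefinite programs go back to [8] and were recently made exponential [9,10], on instances designed for the purpose. None of these results connects hardness to replica symmetry breaking.

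Here we prove the law for semidefinite bounds and a broad class of models, without knowing the broken-symmetry solution. Broken symmetry produces variables for which each of the two values is costly to impose. A random instance contains rare high-degree structures that reward a conjunction of such variables. The optimum almost never collects this reward, but a small relaxation cannot rule it out. The last step is a form of quiet planting [11].

**The models:** Fix an integer $w$ and a finite set of constraints $\psi:\{0,1\}^{k_\psi}\to\mathbb Z$ with densities $\alpha_\psi>0$. A random instance $G=G_N$ contains Poisson$(\alpha_\psi N)$ copies of each $\psi$, on independent uniform tuples of variables. Let $\operatorname{opt}(G)$ be the maximum over $\sigma\in\{0,1\}^N$ of
$$H_G(\sigma)=w\sum_u\sigma_u+\sum_{a\in G}\psi_a(\sigma).$$
Let $L\ge1$ be an integer bounding every $\max\psi-\min\psi$.

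We call the model *admissible* in either of two cases.

- It contains both unit clauses, $\sigma_u$ and $1-\sigma_u$, and some $\psi$ that is not a sum of one-variable functions.
- It is vertex cover at connectivity $c$. Here $w=1$, $\psi=-\sigma_1\sigma_2$, $\alpha_\psi=c/2$, and $N-\operatorname{opt}$ is the minimum cover size.

The replica-symmetric value is defined from a law $\varsigma$ of cavity fields on $\mathbb R$. A variable with field $h$ contributes $hs-h^+$ when it takes the value $s$. Let $F_\psi$ be the maximum of $\psi$ plus these contributions, with independent fields.

Let $V$ be the corresponding maximum for a star. Its centre contributes $ws$ and occupies each position of $\psi$ in Poisson$(\alpha_\psi)$ copies. All its other variables are distinct and carry independent fields. Put
$$\mathcal B(\varsigma)=\mathbb EV-\sum_\psi\alpha_\psi(k_\psi-1)\,\mathbb EF_\psi,\qquad v_{\rm RS}=\inf_\varsigma\mathcal B(\varsigma).$$
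For models to which interpolation applies, $v_{\rm RS}$ is an upper bound on the optimum per variable [12]. Strict inequality means that replica symmetry is broken in the ground-state energy.

**The algorithms:** A *semidefinite bound of size $r$* is a family of $r\times r$ matrices $Q(\sigma)\succeq0$, indexed by $\sigma\in\{0,1\}^N$ and independent of $G$. It *certifies* $t$ if some $A\succeq0$, depending arbitrarily on $G$, satisfies
$$t-H_G(\sigma)=\operatorname{tr}AQ(\sigma)\quad\text{for all }\sigma .$$
This is the usual model of linear and semidefinite formulations [8,10]. The level-$d$ sum-of-squares bound is the case $Q=vv^T$, where $v$ lists the monomials of degree at most $d$.

A *branch-and-bound proof of level $d$* for $t$ is a binary tree that fixes one variable at each inner node. At each leaf, the level-$d$ bound for the restricted objective must be less than $t+1$. The branching rule is arbitrary.

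**Theorem 1.** *Suppose that the model is admissible and that $\mathbb E\operatorname{opt}(G_N)/N\to v_*<v_{\rm RS}$. Then there is $\kappa>0$ with the following properties.*

*(a) For every sequence of semidefinite bounds of size at most $e^{\kappa N}$, with probability tending to one no $t\le(v_*+\kappa)N$ is certified.*

*(b) With probability tending to one, every branch-and-bound proof of level at most $\kappa N$ for some $t\le(v_*+\kappa)N$ has at least $e^{\kappa N}$ nodes.*

For Max-2-SAT with uniformly random signs, let $\alpha$ be the density of 2-clauses and $\alpha_1>0$ that of unit clauses. With $I_j$ the modified Bessel functions, define $\theta>0$ and $\Lambda$ by
$$\theta=\alpha_1+\alpha\bigl(1-e^{-\theta}I_0(\theta)\bigr),\qquad \Lambda=\alpha e^{-\theta}\bigl(I_0(\theta)+I_1(\theta)\bigr).\tag{1}$$
The first equation has a unique solution, since its right side is concave, bounded and positive at zero. We show below that $\Lambda$ increases with $\alpha$, so $\Lambda=1$ defines a line $\alpha_*(\alpha_1)$.

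**Theorem 2.** *For this model $v_*$ exists. If $\Lambda\le1$, a linear program of polynomial size certifies $\operatorname{opt}(G)+o(N)$ with probability tending to one. If $\Lambda>1$, then $v_*<v_{\rm RS}$ and Theorem 1 applies. For vertex cover the same statements hold for $c\le e$ and $c>e$, respectively.*

**Rare conjunctions fool small bounds:** Let $b\in\{0,1\}^M$, $M\le n$, have independent identically distributed bits. The operator $T_\rho$ keeps each bit with probability $\rho$ and otherwise resamples it. Our first lemma is a heavy-noise version, for biased bits, of the approximation theorems in [9,10].

**Lemma 1.** *Let $1\le d\le n$, $t=\lceil\log_2(4n/d)\rceil$ and $\rho=1/(12t)$. Let $A(b)\succeq0$ be $r\times r$ matrices with $\operatorname{tr}A\le B$. There is a matrix polynomial $A'(b)\succeq0$ of degree at most $2d$ with $\mathbb E\operatorname{tr}A'\le B$ and, in trace norm,*
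$$\mathbb E\|A'-T_\rho A\|_1\le2B\sqrt r\,2^{-d/4}.$$

*Proof.* Put $s=t/(t-1)\in(1,2]$, and write $\hat\Gamma(I)$ for coefficients in the orthonormal product basis. We claim that $T_\rho A=\Gamma^T\Gamma$ for a matrix-valued $\Gamma$ whose block row $X=(2^{|I|}\hat\Gamma(I))_I$ satisfies
$$\operatorname{tr}(X^TX)^s\le\mathbb E\operatorname{tr}A^s.\tag{2}$$

For one bit take $\Gamma=(T_\rho A)^{1/2}=P_0+\hat bP_1$, where $\hat b$ is the standardized bit. Then $A_0:=\mathbb EA=P_0^2+P_1^2$ and $XX^T=A_0+3P_1^2\preceq4A_0$. Convexity and the operator monotonicity of $x^{s-1}$ give
$$\operatorname{tr}(X^TX)^s-\operatorname{tr}A_0^s\le12s\operatorname{tr}(P_1^2A_0^{s-1}).$$
Next, $P_1^2\preceq\mathbb E(\Gamma-A_0^{1/2})^2$. For $x,y\ge0$ we have
$$(s-1)x^{s-1}(\sqrt y-\sqrt x)^2\le y^s-x^s-sx^{s-1}(y-x),$$
which follows from $z^s\ge z+(s-1)z\log z$ and $z\log z\ge2z-2\sqrt z$. Apply this to the eigenvalues $x$ of $A_0$ and $y$ of $T_\rho A$, weighted by the squared overlaps of their eigenvectors. Summing and averaging gives
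$$(s-1)\operatorname{tr}(P_1^2A_0^{s-1})\le\mathbb E\operatorname{tr}(T_\rho A)^s-\operatorname{tr}A_0^s\le\rho\,(\mathbb E\operatorname{tr}A^s-\operatorname{tr}A_0^s).$$
Since $12s\rho=s-1$, this proves (2) for one bit.

For several bits, treat the first bit in this way for each value of the others. Apply induction to the resulting function $X^TX$ of the other bits, obtaining $\Gamma'$. Then $\Gamma=\Gamma'\binom{\mathrm{Id}}{\hat b_1\mathrm{Id}/2}$ proves the claim.

By (2) and Hölder's inequality for Schatten norms,
$$\sum_I2^{|I|}\|\hat\Gamma(I)\|_F^2\le B\bigl(r(1+2^{-t})^M\bigr)^{1/t}\le Bre^{d/4}.$$
So the part of $\Gamma$ of degree above $d$ has squared norm at most $Br2^{-d/2}$. Take $A'=\Gamma_{\le d}^T\Gamma_{\le d}$ and use Cauchy–Schwarz. ∎

A law $\nu$ with mean $a$ is *$\lambda$-subgaussian* if $\mathbb E_\nu e^{\langle z,\sigma-a\rangle}\le e^{\|z\|^2/4\lambda}$ for all $z$.

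**Lemma 2.** *There is an absolute constant $C$ for which the following holds. Let $5\le p\le q\le\ell$, with $q$ prime and $\omega=q^{-p}\ge e^{-\ell}$. Let $\nu$ be an $e^{-\ell}$-subgaussian law on $\{0,1\}^n$ with mean $a$, and let $f\le e^\ell/n$ be a law on $[n]$. For $i\le M\le n$, draw independently $U_i\sim f^{\otimes p}$ and $b_i\sim\mathrm{Bernoulli}(\omega)$. Put $S_i(\sigma)=\prod_{u\in U_i}(1-\sigma_u)$.*

*Let $|H(\sigma)|,|R(U,b)|\le e^\ell n$. Suppose that for each $U$ there are positive semidefinite matrices $A(b)$, $Q(\sigma)$ of order $r\le\exp(e^{-C\ell}n)$ with*
$$R(U,b)-H(\sigma)-\sum_ib_iS_i(\sigma)=\operatorname{tr}A(b)Q(\sigma).\tag{3}$$
*Then, uniformly as $n\to\infty$ with $\ell$ fixed,*
$$\mathbb ER\ge\mathbb E_\nu H+\ell^{-C}\omega M\,f\{u:a_u\le1-1/q\}^p-o(n).$$

*Proof.* Put $Y_u=(a_u-\sigma_u)/(1-a_u)$ if $a_u\le1-1/q$, and $Y_u=0$ otherwise. Evaluate a uniform polynomial of degree at most three over $\mathbb F_q$ at $p$ distinct points. Let $\varepsilon_l=1$ if the $l$th value is zero, and $\varepsilon_l=-1/(q-1)$ otherwise. These variables are centred and 4-wise independent, and they all equal 1 with probability $q^{-4}$. For $U_i=(u_1,\dots,u_p)$ define
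$$1+\chi_i(\sigma)=\mathbb E_\varepsilon\prod_l(1+\varepsilon_lY_{u_l})\in[0,q^p].$$
Keeping only the outcome $\varepsilon\equiv1$ and using Jensen's inequality in $\sigma$ gives
$$\mathbb E_{U,\sigma}(1+\chi_i)S_i\ge q^{-4}f\{u:a_u\le1-1/q\}^p.\tag{4}$$

Every monomial of $\chi_i$ contains at least five $Y$'s. For independent $\sigma,\sigma'\sim\nu$, the kernel $\mathbb E_U\chi_i(\sigma)\chi_i(\sigma')$ is therefore a sum of at most $4^p$ products. Each product has between five and $p$ factors taken from
$$\sum_uf(u)Y_u,\qquad\sum_uf(u)Y'_u,\qquad\sum_uf(u)Y_uY'_u .$$
These factors are bounded by $q^2$ and, by subgaussianity, have $L^j$ norm at most $e^{O(\ell)}\sqrt{j/n}$. Hence the kernel has $L^j$ norm at most $e^{O(\ell)}(j/n)^{5/2}$.

Write $\chi_I=\prod_{i\in I}\chi_i$. Then $\mathbb E_U(\mathbb E_\nu\chi_I)^2$ is the $|I|$th moment of the kernel. For $d=\lfloor e^{-C_1\ell}n\rfloor$ with $C_1$ large, it follows that
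$$\Omega:=\sum_{0<|I|\le2d}|\mathbb E_\nu\chi_I|\quad\text{satisfies}\quad\mathbb E_U\Omega\le\sum_{j=1}^{2d}\bigl(e^{O(\ell)}(j/n)^{1/4}\bigr)^j=o(1).$$

Fix $U$ with $\Omega\le1$. As in [13], restrict to the span of the ranges of the $Q(\sigma)$, and change basis so that the identity maximizes the determinant on their convex hull. Then $\operatorname{tr}Q(\sigma)\le r$ and $\operatorname{tr}A(b)\le B:=2e^\ell n$. Take $A'$ from Lemma 1, put $\tilde b_i=(b_i-\omega)/(1-\omega)$, and define
$$\Psi(z)=\mathbb E_{\sigma,b}\Bigl[\prod_i(1+z\chi_i\tilde b_i)\operatorname{tr}A'(b)Q(\sigma)\Bigr].$$
This is a polynomial of degree at most $2d$. For $z\in[0,1]$ the product is the density of independent bits with biases $\omega(1+z\chi_i)$. Therefore
$$0\le\Psi(z)\le r\,\mathbb E\Bigl[\prod_i(1+z\chi_i\tilde b_i)\operatorname{tr}A'\Bigr]\le r(1+\Omega)B .$$
By V. A. Markov's inequality, the $j$th coefficient of $\Psi$ is at most $2rB(2ed/j)^{2j}$ in absolute value.

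Set $d_1=\lfloor d/(C_2\ell)\rfloor$ and $z=\frac12(d_1/2ed)^2$, with $C_2$ large. For $C$ large we have $r\le2^{d_1/4}$, so the terms of degree above $d_1$ contribute $o(1)$. In the remaining terms we may replace $A'$ by $T_\rho A$, at a cost of at most
$$\binom n{\le d_1}\omega^{-d_1}\,2Br^{3/2}2^{-d/4}=o(1).$$
Applying $T_\rho$ to (3), we can evaluate these terms:
$$0\le\Psi(z)\le\mathbb E_bR-\mathbb E_\nu H-\omega\sum_i\mathbb E_\nu S_i-z\rho\omega\sum_i\mathbb E_\nu\chi_iS_i+B\Omega+o(1).$$
Thus
$$\mathbb E_bR\ge\mathbb E_\nu H+z\rho\omega\sum_i\mathbb E_\nu(1+\chi_i)S_i-2B\Omega-o(1).$$
This inequality is trivial when $\Omega>1$. Average over $U$, and use (4) and $z\rho\ge\ell^{-O(1)}$. ∎

**The price of a variable:** We now assume the hypotheses of Theorem 1. Constants $C,\delta,\delta_0,\dots$ depend only on the model. We choose first a large integer $j_0$, also depending only on the model, then a large $p$, and finally let $N\to\infty$. The constants $\delta,\delta_0,\delta_1,\delta_2$ do not depend on $j_0$. Set
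$$\tau_1=p^{-10},\quad\tau_{j+1}=\tau_j^{p^2},\quad\eta=\tau_{j_0+1}^2,\quad\beta=1/\eta,\quad T=p^4,\quad\lambda_j=\eta^{p^2(j_0+2-j)}.$$
For $j\le j_0+1$, all the small parameters are at least $\exp(-p^C)$. We ignore events of probability exponentially small in $N$.

We perturb the instance slightly. Each constraint is multiplied by an independent *strength*. This is 0 with probability $\eta$, uniform on $[0,1]$ with probability $\eta$, and 1 otherwise. Each variable receives an independent standard Gaussian $g_u$. For the perturbed instance put
$$\mathcal A(G)=\beta^{-1}\log\sum_\sigma e^{\beta H_G(\sigma)+\langle g,\sigma\rangle},$$
and let $\langle\cdot\rangle_G$ denote the Gibbs average.

A *penalty* $[u,s]$ is the term $-L\,\mathbf 1\{\sigma_u\ne s\}$. Let $D$ consist of Poisson$(T)$ independent uniform penalties. Define
$$\bar{\mathcal A}(G)=\mathbb E_D\mathcal A(G+D),\qquad h_u^s(G)=\bar{\mathcal A}(G)-\bar{\mathcal A}(G+[u,s])\in[0,L].$$
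We call $h_u^s$ the *price* of the value $s$, and put $\phi_u=\min(h^0_u,h^1_u)$.

Prices are nearly additive. For $|F|\le L$, $|\varphi|\le1$ and a uniform penalty $x$, Mecke's formula for Poisson processes gives
$$\mathbb E\,\varphi(x)\bigl(F(D+x)-F(D)\bigr)=\mathbb E\,F(D)\Bigl(\frac1T\sum_{x'\in D}\varphi(x')-\mathbb E\varphi\Bigr)\le\frac L{\sqrt T}.$$
Choosing $\varphi$ to be a sign shows that $\mathbb E_x|h_u^s(G+x)-h_u^s(G)|\le L/\sqrt T$ for every $G,u,s$. By telescoping, for independent $u_1,\dots,u_k$ whose densities relative to the uniform law are bounded by a constant, and for fixed $s_1,\dots,s_k$,
$$\mathbb E\Bigl|\bar{\mathcal A}\Bigl(G+\sum_i[u_i,s_i]\Bigr)-\bar{\mathcal A}(G)+\sum_ih_{u_i}^{s_i}(G)\Bigr|\le\frac{Ck^2}{\sqrt T}.\tag{5}$$
If the $s_i$ depend on the $u_i$, the bound is multiplied by $2^k$.

**Lemma 3.** *There is $\delta_0>0$ such that, for large $p$ and all large $N$, some $n\in[(1-\sqrt\eta)N,N]$ has $\bar\phi:=\mathbb E\phi_1(G_n)\ge\delta_0$.*

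*Proof.* We use the cavity scheme of [14]. The numbers $a_n=\mathbb E\bar{\mathcal A}(G_n)$ equal $v_*n+O(\eta n)$. Hence some $n$ in the stated range has $a_{n+1}-a_n\le v_*+O(\sqrt\eta)$.

Let $G^-$ be the part of $G_{n+1}$ on the first $n$ variables. We get $G_{n+1}$ from $G^-$ by adding a star. We get $G_n$ from $G^-$ by adding Poisson$(\alpha_\psi(k_\psi-1)+o(1))$ copies of each $\psi$. A bounded number of extra random constraints changes the law of $G^-$ by $o(1)$ in total variation. So, up to $o(1)$, the increment $a_{n+1}-a_n$ is the mean gain from adding a star to $G=G_n$, minus $\sum_\psi\alpha_\psi(k_\psi-1)$ times the mean gain from adding one $\psi$.

Give $u$ the field $h_u=h_u^0-h_u^1$, so that $h_us-h_u^+=\phi_u-h_u^s$. Let $\varsigma$ be the empirical law of these fields. The errors $O(1/p)$ below include those caused by strengths and Gaussians.

For any pattern $s$ we have $\psi(\sigma)\ge\psi(s)-L\sum_i\mathbf 1\{\sigma_i\ne s_i\}$, where the sum may omit a variable already set to its value in $s$. Apply this to the best pattern on the star and use (5). The mean gain from a star is then at least $\mathbb EV-C\bar\phi-O(1/p)$.

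We claim that the mean gain from a constraint $a$ is at most $\mathbb EF_\psi+C\sqrt{\bar\phi}+O(1/p)$. Suppose first that the model has unit clauses, and let $u_1,\dots,u_k$ be the variables of $a$. Starting from $G^0=G+a$, put $G^i=G^{i-1}+2[u_i,s_i]$, where $s_i$ is the cheaper value of $u_i$ in $G^{i-1}$. By convexity of $\mathcal A$, this step costs at most $2\phi_{u_i}(G^{i-1})$. Also
$$\psi(\sigma)-2L\sum_i\mathbf 1\{\sigma_i\ne s_i\}\le\psi(s)-L\sum_i\mathbf 1\{\sigma_i\ne s_i\}.$$
By (5), the mean gain is therefore at most $\mathbb EF_\psi+2\sum_i\mathbb E\phi_{u_i}(G^{i-1})+O(1/p)$.

Up to a constant, a penalty is $L$ unit clauses. Thus $G^{i-1}$ is $G$ plus one of boundedly many configurations of constraints of the model, attached to a random tuple. Mecke's formula expresses the mean of $\phi_{u_i}$ after adding such a configuration as a constant times
$$\mathbb E\bigl[\phi_1(G)\cdot\#\{\text{copies of the configuration at variable }1\}\bigr].$$
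The count has bounded second moment, so this is at most $C\sqrt{\bar\phi}$.

For vertex cover and an edge $uv$, penalizing $u$ towards 0 or towards 1 gives, respectively,
$$-\sigma_u\sigma_v-\sigma_u\le-\sigma_u,\qquad-\sigma_u\sigma_v-(1-\sigma_u)\le-\sigma_v .$$
The gain is thus at most $-\min(h_u^0,h_v^0)+\phi_u(G+uv)\le F_\psi+\phi_u(G+uv)$. The same use of Mecke's formula proves the claim.

Altogether $v_*\ge v_{\rm RS}-C\sqrt{\bar\phi}-O(1/p)$, which proves the lemma. ∎

From now on $G=G_n$ for this $n$, and $\sigma$ is sampled from the Gibbs measure of $G+D$.

**Slow and fast fluctuations:** We separate the fluctuations of $\sigma$ into a part that changes slowly with the instance and a subgaussian part. The next lemma is a relative of the pinning and localization lemmas in [15].

**Lemma 4.** *For fixed $\lambda>0$ and large $n'$, a finitely supported law $\mu$ on $[0,1]^{n'}$ is, apart from mass $e^{-n'}$, a mixture of at most $e^{2\lambda n'}$ laws that are $\lambda$-subgaussian.*

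*Proof.* Choose $a$ to maximize the mass of $\mu(x)e^{-\lambda\|x-a\|^2}$. Comparing $a$ with $a+z/2\lambda$ shows that this measure, once normalized, is $\lambda$-subgaussian with mean $a$. It carries at least a fraction $e^{-\lambda n'}$ of the mass. Subtract it from $\mu$, and repeat $\lceil n'e^{\lambda n'}\rceil$ times. ∎

Give the constraints independent uniform labels in $[0,1]$. Let $G^{(j)}$ consist of those with label above $\tau_j$, recorded without strengths or Gaussians.

Given $G^{(j)}$, apply Lemma 4 with $\lambda_j$ to the vector listing $\sigma$ and the values of the constraints of $G^{(j)}$, rescaled to $[0,1]$. Assign $\sigma$ to a random piece of the mixture, and let $a^{(j)}$ be the mean of $\sigma$ in that piece. The numbers $\mathbb E\|\sigma-a^{(j)}\|^2$ lie in $[0,n]$. Hence for some $j\le j_0$ they drop by at most $n/j_0$ from $j$ to $j+1$.

Fix this $j$ and write
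$$G^\circ=G^{(j)},\quad G'=G^{(j+1)},\quad\tau=\tau_j,\quad\tau'=\tau_{j+1},\quad a'=a^{(j+1)} .$$
Let $\nu$ be the piece containing $\sigma$ at level $j+1$. Let $K$ be the convex hull of the at most $e^{C\lambda_jn}$ means at level $j$; it depends only on $G^\circ$. Let $\Pi(\sigma)$ be the Euclidean projection of $\sigma$ onto $K$. Keeping $K$ fixed, put $m(G)=\langle\Pi\rangle_G\in K$, abbreviated to $m$.

**Lemma 5.** *(a) We have $\mathbb E\|a'-m\|_1\le2n/\sqrt{j_0}$.*

*(b) There are numbers $\epsilon_u$, depending only on the labelled unperturbed instance, with $\sum_u\epsilon_u\le\eta n$ and the following property. For every set $\mathcal S$ of at most $Cp$ constraints, the mean of $|m_u(G)-m_u(G-\mathcal S)|$ over strengths and Gaussians is at most $\epsilon_u$.*

*Proof.* Projections satisfy $\langle\Pi(x)-\Pi(y),x-y\rangle\ge\|\Pi(x)-\Pi(y)\|^2$. For any objective independent of $g$, Gaussian integration by parts therefore bounds the Gibbs variances:
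$$\mathbb E_g\sum_u\operatorname{Var}\Pi_u\le\mathbb E_g\sum_u\operatorname{Cov}(\Pi_u,\sigma_u)\le\mathbb E_g\max_{x\in K}\langle g,x\rangle\le C\sqrt{\lambda_j}\,n.\tag{6}$$
The derivative of $\langle\Pi_u\rangle$ with respect to the strength of one constraint or penalty is at most $\beta L\sqrt{\operatorname{Var}\Pi_u}$ in absolute value.

For (b), lower the strengths in $\mathcal S$ to zero one at a time. The measure on strengths that arises along each step is at most $\eta^{-Cp}$ times their original law. So we may take $\epsilon_u=\eta^{-O(p)}(\mathbb E\operatorname{Var}\Pi_u)^{1/2}$. The bound on the sum follows from (6) and $\lambda_j\le\eta^{2p^2}$.

For (a), switch on $D$ gradually. The same derivative bound and (6) give $\mathbb E\|\Pi(\sigma)-m\|_1\le\eta n$. Next, $\|\sigma-\Pi(\sigma)\|\le\|\sigma-a^{(j)}\|$. Expanding the left side around $a'$ gives
$$\mathbb E\|a'-\Pi(\sigma)\|^2\le\frac n{j_0}+2\,\mathbb E\max_{x\in K}\langle\sigma-a',x\rangle\le\frac n{j_0}+Cn\sqrt{\lambda_j/\lambda_{j+1}},$$
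where the last step uses subgaussianity. This proves (a). ∎

Jensen's inequality gives $h_u^1\le L\,\mathbb E_D\langle1-\sigma_u\rangle_{G+D}$. For a uniform variable $u$ and any $\epsilon>0$, we thus have
$$\delta_0^2\le\mathbb Eh_u^0h_u^1\le L\,\mathbb Eh_u^0(1-\sigma_u)\le\frac L\epsilon\,\mathbb Eh_u^0(1-a'_u)+L^2\epsilon .$$
The last step separates the event $1-a'_u<\epsilon$. Take $\epsilon=\delta_0^2/2L^2$ and $j_0$ large. By Lemma 5(a),
$$\mathbb E\sum_u(1-m_u)h_u^0\ge\delta_1n.\tag{7}$$
So a positive fraction of the variables often take the value 0, although that value is costly to impose.

**Hubs in the random instance:** A *hub* is a tree $\mathcal T$ of $O(p)$ constraints with a root and $p$ terminals $U$, together with a switch $b\in\{0,1\}$. Its variables other than the terminals are *internal*. We require that the maximum of its terms over the internal variables is
$$C_0+b\prod_{u\in U}(1-\sigma_u),\tag{8}$$
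with a maximizer that does not depend on $b$. The constant $C_0$ may depend on $p$.

For vertex cover, join the root to the terminals and give it an internal partner. The switch is on when the edge from the root to its partner is absent.

In the other case, choose $\psi$ that is not a sum of one-variable functions. Fixing all but two of its arguments suitably leaves $\gamma\sigma_u\sigma_x$ plus affine terms, with $\gamma$ a nonzero integer. Use $p$ copies of $\psi$, each joining the root $x$ to one terminal and to $k_\psi-2$ private variables. Add unit clauses to force the private variables to the chosen values, and to cancel the affine terms at the terminals and at the root. We are left with $C_0-|\gamma|\,y\sum_{u\in U}\sigma_u$, where $y$ is $\sigma_x$ or $1-\sigma_x$. The switch is one further unit clause $y$.

Fix a prime $q\in[p,2p]$ and put $\omega=q^{-p}$. A *block* is a root, with its partner if it has one, that meets no constraint of $G^\circ$ except possibly the switch. Using only $G^\circ$, choose $\lfloor c_1n\rfloor$ blocks, of which a fraction $\omega$, up to rounding, are switched on. Also choose a set $V_1$ of $\lfloor c_1n\rfloor$ further variables that meet no constraint of $G^\circ$. Let $V_0$ contain all the remaining variables. For a small constant $c_1$ these choices are possible, and (7) holds with the sum restricted to $V_0$ and with $\delta_1/2$.

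For $x\in K$, let $f_x$ be the law on $V_0$ proportional to $1-x_u$. For an instance $I$, put
$$\Delta_I(U)=\mathcal A(I)-\mathcal A\Bigl(I+\sum_{u\in U}[u,0]\Bigr),\qquad\Phi(I,x)=\mathbb E_{U\sim f_x^{\otimes p}}\Delta_I(U)\le Lp .$$
By (5) and (7), there is a constant $\delta\in(0,1/2)$ such that the event
$$\mathcal E=\Bigl\{\sum_{u\in V_0}(1-m_u)\ge\delta n,\quad\Phi(G+D,m)\ge\delta p\Bigr\}$$
has probability at least $\delta$. Below we use only points $x$ with $\sum_{V_0}(1-x_u)\ge\delta n/2$. For these points $f_x\le2/(\delta n)$.

Averages of $\lceil\eta^{-2}\rceil$ vertices of $K$ form an $\eta\sqrt n$-net $\mathcal N$ of $K$, by random sampling. Its size satisfies $\log|\mathcal N|\le\eta^3\lambda_{j+1}n$. Let $\hat m\in\mathcal N$ be nearest to $m$.

Call the constraints of $G'\setminus G^\circ$ *new*. Given $G^\circ$, they form an independent instance with densities $(\tau-\tau')\alpha_\psi$. Block $i$ is *eligible* if the following two conditions hold.

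- The component of its root among the new constraints is a copy of $\mathcal T$, with private variables in $V_1$ and terminals $U_i$ in $V_0$.
- Its partner, if it has one, meets no new constraint.

The expected number of eligible blocks lies between $\tau^{Cp}n$ and $(C\tau)^pn$. Using an independent uniform number for each block, call an eligible block *$x$-special* with probability
$$\operatorname{acc}_x(U_i)=\prod_{u\in U_i}\tfrac12\delta n\,f_x(u).$$
The mean of $\operatorname{acc}_x$ over $V_0^p$ is $\zeta=(\delta n/2|V_0|)^p$, whatever $x$ is. Let $M_0$ be $\zeta$ times the expected number of eligible blocks, and put $M_1=\omega M_0$. Then
$$\tau'n\le e^{-3p}M_1,\qquad M_0\le p^{-9p}n.\tag{9}$$
By bounded differences and a union bound, for all $x\in\mathcal N$ simultaneously there are $M_0+O(\eta n)$ special blocks, of which $M_1+O(\eta n)$ are switched on.

**The optimum ignores the hubs:** Write $S_i=\prod_{u\in U_i}(1-\sigma_u)$ and $\delta_2=\delta^2/L^2$. We show that
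$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{i\ \hat m\text{-special}}b_iS_i(\sigma)\Bigr]\le3e^{-\delta_2p}M_1.\tag{10}$$

For an eligible block $i$, let $G^i$ be $G$ without its copy of $\mathcal T$, and put $m^i=m(G^i)$. Discard the block in any of the following cases.

- One of its constraints has strength different from 1.
- An internal variable has $|g_u|>\sqrt\beta$, or meets $D$ or $G\setminus G'$.
- $\|m-m^i\|_1>n/p^2$.

The hubs are disjoint. With Lemma 5(b) for the last case, the expected number of discarded blocks is $O(\tau'n)$.

For a block that remains, summing out the internal variables gives the interaction (8) up to $O(p/\sqrt\beta)$. Hence $|\Delta_{G+D}-\Delta_{G^i+D}|\le2$ on all tuples from $V_0$. This has two consequences. On $\mathcal E$ we have $\Phi(G^i+D,m^i)\ge\delta p-3$. Also
$$\langle S_i\rangle_{G+D}\le e^{-\beta\Delta_{G+D}(U_i)}\le e^{-\beta}+\mathbf 1\{\Delta_{G^i+D}(U_i)\le3\}.$$

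We may replace $\operatorname{acc}_{\hat m}(U_i)$ by $\operatorname{acc}_{m^i}(U_i)$. Their difference is at most
$$\sum_{u\in U_i}\bigl(|\hat m_u-m^i_u|+C\|\hat m-m^i\|_1/n\bigr).$$
By Lemma 5(b) and disjointness, these errors have total expectation $O(p\eta n)$.

Now condition on the eligibility of $i$ and on everything except $U_i$. This fixes $G^i+D$ and $m^i$. The tuple $U_i$ is uniform among tuples of distinct variables of $V_0$ that meet no other new constraint. Its density relative to the uniform law on $V_0^p$ is at most $(1-C\tau)^{-p}\le2$.

Weighting by $\operatorname{acc}_{m^i}$ thus gives a measure at most $2\zeta f_{m^i}^{\otimes p}$. Changing one terminal changes $\Delta$ by at most $L$. When $\Phi(G^i+D,m^i)\ge\delta p-3$, McDiarmid's inequality gives
$$f_{m^i}^{\otimes p}\{\Delta_{G^i+D}\le3\}\le e^{-2(\delta p-6)^2/(pL^2)}\le e^{-\delta_2p}.$$
Sum over the blocks that are switched on, and absorb the errors using (9). This proves (10).

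**The bound does not ignore them:** Take a semidefinite bound of size $e^{\kappa N}$. Enlarge it by diagonal entries $\mathbf 1\{\sigma_U=s\}$, for all sets $U$ no larger than the largest arity. This adds polynomially many rows and can only improve the bound.

Let $R$ be one plus the infimum of the certified values. Then $R$ is certified, $R\ge\operatorname{opt}$, and $R$ changes by $O(1)$ when a constraint is added or removed. Let $\bar R$ be the average of $R$ over relabellings of the variables. We regard instances on $n$ variables as padded to $N$ variables, which affects all values by $O(\sqrt\eta N)=O(\tau'n)$.

Fix $x\in\mathcal N$. Let $G_x$ be $G'$ with the $x$-special hubs removed, including their switches and internal variables. Condition on $G^\circ$, on $G_x$, and on the $M$ special blocks and their internal variables.

Let $f'$ be $f_x$ conditioned on the variables that meet no new constraint of $G_x$. Then $f'\le2f_x$. The terminals of the special hubs are independent samples from $f'$, conditioned to be distinct. Distinctness has probability at least $\exp(-Cp^2M_0^2/n)$.

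Moving one terminal changes $\bar R$ by $O(1)$. So $\bar R(G')$ differs from its mean under independent terminals by more than $e^{-p}M_1$ with probability at most
$$2\exp\Bigl(\frac{Cp^2M_0^2}n-\frac{e^{-2p}\omega^2M_0}{Cp}\Bigr)\le e^{-\tau'n},$$
by (9). This survives a union bound over $\mathcal N$. By symmetry, that mean depends on the switches only through the number that are on. Replacing them by independent Bernoulli$(\omega)$ bits therefore changes it by $O(\eta n)$.

For each relabelling, set the internal variables to the maximizer in (8). The certificate then takes the form (3), with $H=H_{G_x}$ and with $R-C_0M$ in place of $R$. Apply Lemma 2 with $\ell=p^C$ and $\kappa$ small enough, and average over relabellings.

We conclude that the following holds with probability $1-o(1)$, simultaneously for all $x\in\mathcal N$ and all $\lambda_{j+1}$-subgaussian laws $\nu$, with $a'$ denoting the mean of $\nu$:
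$$\bar R(G')\ge\mathbb E_\nu H_{G_x}+C_0M+p^{-C}M_1\,f'\{u:a'_u\le1-1/q\}^p-2e^{-p}M_1.\tag{11}$$

Use (11) with $x=\hat m$ and with the piece $\nu$ containing $\sigma$. Each of the next three estimates fails on $\mathcal E$ with probability at most $\delta/10$.

First, by Lemma 5(a), for $j_0$ large and then $p$ large,
$$f'\{u:a'_u>1-1/q\}\le C\bigl(1/q+\|a'-\hat m\|_1/n\bigr)\le\delta_2/4 .$$

Second, each $H_{G_x}$ is affine, with bounded coefficients, in the vector to which Lemma 4 was applied. It is determined by $G'$, $x$ and the independent uniform numbers. Subgaussianity and the size of $\mathcal N$ give
$$\max_{x\in\mathcal N}\bigl|\mathbb E_\nu H_{G_x}-H_{G_x}(\sigma)\bigr|\le\eta n .$$

Third, $\mathbb E[\operatorname{opt}(G')-H_{G'}(\sigma)]=O(\tau'n)$. This is because the perturbations, the missing constraints and the entropy all have that order. By (8), (10) and Markov's inequality,
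$$\operatorname{opt}(G')\le H_{G_{\hat m}}(\sigma)+C_0M+Ce^{-\delta_2p}M_1 .$$

For large $p$, the gain $p^{-C}(1-\delta_2/4)^pM_1$ in (11) dominates all these errors. Hence
$$\bar R(G')-\operatorname{opt}(G')\ge e^{-\delta_2p/2}M_1$$
with probability at least $\delta/2$. The difference is never negative.

The instances $G'$ and $G_N$ can be coupled to differ in $O(\tau'n)$ constraints on average. By (9), $\mathbb ER(G_N)=\mathbb E\bar R(G_N)\ge(v_*+2\kappa)N$ for some $\kappa>0$ that depends only on the model. Concentration of $R$ proves Theorem 1(a).

**The backtracking time:** By part (a) and semidefinite duality, with probability tending to one there is a pseudo-expectation $\tilde{\mathbb E}$ of level $2d$, where $d=\lfloor\kappa_1N\rfloor$, with $\tilde{\mathbb E}H_G\ge(v_*+\kappa)N$. This is a normalized linear functional that is nonnegative on squares of polynomials of degree at most $2d$.

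Consider a proof of level at most $d$ for $t\le(v_*+\kappa/2)N$. Fix a small $\epsilon>0$ and walk down its tree. Suppose that the current node branches on $u$.

- If one value of $u$ has pseudo-probability below $\epsilon$, overwrite $u$ by the other value and follow that branch. The level is unchanged. Marginals on single constraints are true distributions, so the value drops by at most $\epsilon(|w|+L\deg u)$.
- Otherwise choose a branch with its pseudo-probability and condition on it. The level drops by one, and the expected value is unchanged.

Stop at a leaf or after $d$ random steps. The expected final value is at least $(v_*+\kappa-C\epsilon)N$. At a leaf the value is less than $t+1$, and everywhere it is at most $CN$. For small $\epsilon$, the walk therefore makes $d$ random steps with probability bounded away from zero.

Any given node is reached after $d$ random steps with probability at most $(1-\epsilon)^d$. So the tree has $\Omega((1-\epsilon)^{-d})$ nodes. Decreasing $\kappa$ proves Theorem 1(b). ∎

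**The transition line:** We treat Max-2-SAT and vertex cover together, and put $c=2\alpha$. We count each violated 2-clause as $-1$ and drop additive constants.

Let $k(\ell)$ be the loss from forcing the literal $\ell$. Adding $\ell\vee\ell'$ lowers the optimum by $\min(1,k(\ell),k(\ell'))$. For independent random literals the mean loss is $\int_0^1\mathbb P(k>z)^2dz$, which is convex in the law of the literal. The interpolation of [16] then makes $\mathbb E\operatorname{opt}$ superadditive, so $v_*$ exists.

The functional $\mathcal B$ depends only on the law of the cavity cost of satisfying a literal, capped at 1. We now write $\varsigma$ for this law on $[0,1]$. For independent $h_i\sim\varsigma$ put
$$X=W+\sum_{i\le\mathrm{Poisson}(c)}\varepsilon_ih_i,\qquad V=X^+-\sum_{\varepsilon_i=1}h_i,\qquad\hat h=\min(1,X^+).$$
For vertex cover, $W=1$ and $\varepsilon_i=-1$. For Max-2-SAT, $W$ is a difference of two independent Poisson$(\alpha_1/2)$ variables and the $\varepsilon_i$ are uniform signs. In both cases
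$$\mathcal B(\varsigma)=\mathbb EV+\tfrac c2\,\mathbb E\min(h,h').$$

Let $\varsigma$ minimize $\mathcal B$ among all laws on $[0,1]$; the minimum is at most $v_{\rm RS}$. One more clause with message $z$ changes $\mathbb EV$ by $-\mathbb E\min(z,\hat h)$. The derivative of $\mathcal B$ towards the law of $\hat h$ is therefore
$$-c\int_0^1\bigl(\mathbb P(h>z)-\mathbb P(\hat h>z)\bigr)^2dz .$$
It cannot be negative, so $\hat h\sim\varsigma$.

The support of $\varsigma$ contains 0 and 1 and is closed under $(x,y)\mapsto(x-y)^+$. Hence it is either $[0,1]$ or a lattice $\{0,1/k,\dots,1\}$.

On $L^2(0,1)$, with functions extended by zero, define
$$\mathcal L\varphi(z)=c\,\mathbb E\,\varphi\bigl(\varepsilon(z-X)\bigr),$$
where $\varepsilon$ is an independent copy of $\varepsilon_i$. This operator is self-adjoint and preserves positivity. It describes how a perturbation of a message propagates, as in the stability analysis of [17].

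**Lemma 6.** *If $\Lambda>1$, or $c>e$ for vertex cover, then $\|\mathcal L\|>1$.*

*Proof.* Let $\mu$ be the restriction of $\varsigma$ to $(0,1)$. If $\mu=0$, the fixed-point equation gives (1) and $\mathcal L1=\Lambda$. For vertex cover it gives $\mathcal L1=y$ with $ye^y=c$, so $y>1$.

Suppose that $\mu\ne0$, and let $Z$ count the non-integer messages in $X$. Let $\mathcal L_0$ be the part of $\mathcal L$ coming from $Z=0$. It is a nonnegative combination of the identity and the reflection $z\mapsto1-z$. Let $a$ be the sum of the two coefficients, so that $\|\mathcal L_0\|=a$. If $a\ge1$, then $\langle1,\mathcal L1\rangle>a\ge1$ and we are done.

Let $a<1$. Mecke's formula gives, as measures on $(0,1)$,
$$\mathcal L\mu=\mathbb E[Z;X\in\cdot\,],\qquad\mathcal L_0\mu=\mathbb P(Z=1,X\in\cdot\,),\qquad\mu=\mathbb P(Z\ge1,X\in\cdot\,).$$
Hence $(\mathcal L+\mathcal L_0)\mu\ge2\mu$.

Put $\varphi=\mu*\epsilon^{-1/2}\mathbf 1_{[-\epsilon/2,\epsilon/2]}$ and $y=\|\varphi\|_{L^2(\mathbb R)}$. Let $b$ be the $\mu$-mass within $\epsilon$ of $\{0,1\}$. By Cauchy–Schwarz, the convolution of $\mu$ with itself or with its reflection gives mass at most $2y^2$ to any interval of length $\epsilon$. The same bound, up to a constant, holds for $\mathbb P(Z\ge2,X\in\cdot\,)$.

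It follows that $b\le ab+Cy^2$. Since $b\to0$ as $\epsilon\to0$, we get $b=o(y)$. The part of $\varphi$ outside $(0,1)$ has norm at most $b$. Smoothing the inequality $(\mathcal L+\mathcal L_0)\mu\ge2\mu$ therefore gives
$$2(y-b)\le(\|\mathcal L\|+a)y+2cb .$$
Thus $\|\mathcal L\|\ge2-a>1$. ∎

We turn this instability into a strict inequality with a one-step interpolation bound [12]. Take any law of pairs $(h^+,h^-)\in[0,1]^2$ and any $y>0$. Give each message an independent pair, and let $\mathbb E_\pm$ average over independent uniform choices of one member of each pair. Then
$$v_*\le\frac1y\,\mathbb E\log\mathbb E_\pm e^{yV}-\frac c{2y}\,\mathbb E\log\mathbb E_\pm e^{-y\min(h,h')}.\tag{12}$$

To prove (12), add to the system a choice of *state*, with rewards forming a Poisson process of intensity $e^{-yE}dE$. A *ghost* is a fresh literal with its own pair. In each state, making it true costs an independently chosen member of that pair.

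At time $z\in[0,1]$, use real–real, real–ghost and ghost–ghost clauses at rates $zcN/2$, $(1-z)cN$ and $zcN/2$. By the formula for the loss from one clause, the expected optimum has derivative
$$-\frac{cN}2\,\mathbb E\int_0^1\bigl(\mathbb P(k_{\rm real}>x)-\mathbb P(k_{\rm ghost}>x)\bigr)^2dx\le0 .$$
Adding independent copies of a bounded variable $Y$ to the rewards raises their expected maximum by $y^{-1}\log\mathbb Ee^{yY}$. Comparing the two endpoints gives (12).

Now let a pair be *marked* with small probability $\xi$, in which case it consists of the endpoints of a random interval $J$. Let the other pairs have equal members, chosen so that a random member has law $\varsigma$. This is possible when the endpoints of $J$ have bounded density with respect to $\varsigma$. The right side of (12) is then $\mathcal B(\varsigma)+y\Xi/2+O(y^2)$, where
$$\Xi=\mathbb E\operatorname{Var}_\pm V-\tfrac c2\,\mathbb E\operatorname{Var}_\pm\min(h,h').$$

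By inclusion–exclusion in the Fourier expansion, a variance equals the sum of the mean squared first discrete derivatives, minus the sum of the mean squared mixed second derivatives. The error is at most the corresponding third-order sum, which contributes $O(\xi^3)$ here. The first-order terms in $\Xi$ cancel because $\hat h\sim\varsigma$. With $J_1,J_2$ independent copies of $J$, the second-order terms give
$$\Xi=\frac{c\,\xi^2}{32}\Bigl(\mathbb E|J_1\cap J_2|^2-c\,\mathbb E|J_1\cap(X+\varepsilon J_2)|^2\Bigr)+O(\xi^3).\tag{13}$$

By Lemma 6 there is a continuous $\varphi\ge0$, compactly supported in $(0,1)$, with $\langle\varphi,\mathcal L\varphi\rangle>\|\varphi\|^2$.

- If $\varsigma$ has full support, take $J=[z,z+\epsilon]$, where $z$ has density proportional to $\varphi$. As $\epsilon\to0$, the ratio of the second term in (13) to the first tends to $\langle\varphi,\mathcal L\varphi\rangle/\|\varphi\|^2$.
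- If the support is a lattice, let $J$ be a lattice cell, chosen with probability proportional to the $L^2$ norm of $\varphi$ on it. By Cauchy–Schwarz the ratio is at least $\langle\varphi,\mathcal L\varphi\rangle/\|\varphi\|^2$.

In either case the ratio can be made larger than 1. Both terms are continuous in the endpoints, and the endpoints lie in the support of $\varsigma$. So a small change makes their density bounded while preserving the inequality. Taking $\xi$ and then $y$ small yields $v_*<\mathcal B(\varsigma)\le v_{\rm RS}$.

**The easy side:** For vertex cover with $c\le e$, leaf removal leaves $o(N)$ non-isolated vertices [3]. It gives a matching and a cover whose sizes differ by $o(N)$, and the matching is a linear certificate.

For Max-2-SAT, let $X$ be a difference of two independent Poisson$(\theta/2)$ variables. Then (1) reads
$$\Lambda=(1-\alpha_1/\theta)\,\mathbb E\bigl[\,|X|\bigm|X\ne0\bigr].$$
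Both factors increase with $\theta$, the second because the ratios $I_{j+1}/I_j$ increase. Since $\theta$ increases with $\alpha$, so does $\Lambda$.

Suppose that $\Lambda\le1$. On a tree of bounded depth, the recursion for $\hat h$ is monotone in each message. Whatever lies beyond the tree, the cost at its root is therefore enclosed between two $\{0,1\}$-valued bounds determined by the tree.

As the depth grows, the probabilities that the two bounds equal 1 converge to $p_+\ge p_-$. Put $\theta_\pm=\alpha_1/2+\alpha p_\pm$, and let $Y$ be the difference of independent Poisson variables with means $\theta_+$ and $\theta_-$. Then $p_\pm=\mathbb P(\pm Y>0)$. With $s=\theta_++\theta_-$ and $x=\theta_+-\theta_-$, this gives
$$s=\alpha_1+\alpha\,\mathbb P(Y\ne0),\qquad x=\alpha\,\mathbb E\operatorname{sgn}Y .$$
Put $r=\sqrt{s^2-x^2}$. Since $\mathbb P(Y=0)=e^{-s}I_0(r)\le e^{-s}I_0(s)$, we have $s\ge\theta$. At fixed $s$,
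$$\partial_x\,\mathbb E\operatorname{sgn}Y=e^{-s}\bigl(I_0(r)+sI_1(r)/r\bigr),$$
which is strictly decreasing in $x\ge0$. Moreover $e^{-s}(I_0(s)+I_1(s))$ decreases in $s$. So $x>0$ would imply $x<\Lambda x$, which is impossible. The two bounds therefore merge, at density $\alpha$ and at every smaller density.

Form a doubled instance with a variable $y_\ell$ for each literal $\ell$. Replace $\ell\vee\ell'$ by $y_\ell\vee\neg y_{\bar\ell'}$ and $y_{\ell'}\vee\neg y_{\bar\ell}$. Replace a unit clause $\ell$ by $y_\ell$ and $\neg y_{\bar\ell}$.

All 2-clauses are now implications, so the standard linear relaxation of the doubled instance is a minimum cut problem and is exact. A fractional solution of $G$ lifts to one of twice the value. Hence the linear relaxation of $G$ is at most half the optimum of the doubled instance, as in roof duality [18].

Up to negating variables, the doubled instance is a two-fold cover of $G$ and has the same tree neighbourhoods. Since the bounds merge, adding a random clause has asymptotically the same mean effect on $\operatorname{opt}(G)$ as on half the doubled optimum. The two quantities agree when there are no 2-clauses. Integrating over the density shows that the expected gap of the linear relaxation is $o(N)$. This completes the proof of Theorem 2. ∎

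**Conclusion and outlook:** For the admissible models, a thermodynamic inequality has a computational consequence. Once the optimum lies strictly below the replica-symmetric bound, the exponential cost of proving optimality survives every choice of branching variables and every sum-of-squares bound of sublinear level. For Max-2-SAT with unit clauses and for vertex cover, this happens exactly where linear programming stops being asymptotically exact.

The theorems concern certificates of the stated kinds, not arbitrary algorithms, and they place no limit on heuristics for finding good solutions. Two questions remain.

(i) Unit clauses are used in Lemma 3 and to build the hubs. Apart from vertex cover, we have not treated models without them, such as pure Max-Cut and pure Max-2-SAT.

(ii) Our constant $\kappa$ is very small, since the proof uses only rare structures. The true height of the time peak, and the rate at which it vanishes on the transition line, are not determined here.
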